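# On the Number of Latents Needed to Connect Semi-Markov Equivalent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Markov equivalent causal models without latent variables can be turned into one another one edge at a time, without leaving their equivalence class. With latent variables, the corresponding result is known for ancestral graphs, in which the latents do not appear. We ask how many latents the intermediate models must contain when the latents are kept explicit. We show that two semi-Markov equivalent models with at most $k$ latents each are connected by single edge additions, removals and reversals through equivalent models with at most $k^2$ latents, whatever the number of observables. We also show that order $k^2$ latents are sometimes necessary.

## 1 Introduction

A causal model that explains the dependencies in a body of data is seldom the only one to do so. A natural way to find its competitors is to modify it a little at a time, checking at each step that it entails the same dependencies. One then wants to know whether every competitor can be reached, and whether a simple competitor can be reached through simple models.

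Without latent variables the answer is known. Chickering [3] showed that any two Markov equivalent models are connected by reversals of **covered** edges, that is, edges $X\to Y$ where the parents of $Y$ are $X$ and the parents of $X$.

Two models with latent variables are **semi-Markov equivalent** if they entail the same conditional independencies among the observables. Desjardins [5] studied how the latent structure varies within such a class. He exhibited two equivalent models that are not related by replacing or reversing edges, and concluded that transformations of single edges are too limited. His own method passes from a model to an expansion with one latent for each bidirected edge of an inducing path graph, and then reduces the expansion.

Later work removed the latents from the representation. Tian [12] and Zhang and Spirtes [14] determined which changes of a single edge preserve equivalence of maximal ancestral graphs [10], and Zhang and Spirtes proved that these changes connect each class. To recover causal models from this sequence, one again places a latent on every bidirected edge. Both methods therefore bound the number of intermediate latents only by the square of the number of observables, even when the two given models have one latent each. Dai et al. [4] traverse equivalence classes with explicit latents, but for distribution equivalence of linear non-Gaussian models, where equivalent irreducible models all have the same number of latents.

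In this paper we allow single edges to be added, removed or reversed, and determine up to a constant factor how many latents are needed along the way. Between models with $k$ and $k'$ latents ($k,k'\ge1$), $kk'$ latents always suffice. In particular, the models with at most one latent form a connected part of every class. We then construct equivalent models with at most $k$ latents between which every sequence passes through a model with order $k^2$ latents. This remains true if Desjardins' operators for collapsing, embedding and connecting latents are also allowed.

## 2 Formal preliminaries

A **model** is a directed acyclic graph whose variables are divided into observables and latents. Latents may have parents. We disregard the names of the latents, and any latent without edges. "Equivalent" always means semi-Markov equivalent.

A **mixed graph** has edges $\to$ and $\leftrightarrow$, possibly both on the same pair, and no directed cycle. The ends of a $\leftrightarrow$ edge are **spouses**. In a model, a variable **reaches** another if there is a directed path from the first to the second whose inner variables are all latent. The **projection** of a model is the mixed graph on its observables with $u\to v$ if $u$ reaches $v$, and $u\leftrightarrow v$ if some latent reaches both. In the second case $u$ and $v$ are **confounded**. Models with the same projection are equivalent [7, 13]. Paths between observables of a model will be taken in its projection. Conversely, a mixed graph is regarded as a model by placing a latent on each $\leftrightarrow$ edge.

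Every vertex is its own ancestor, and $\mathrm{an}(u,v)$ is the set of observable ancestors of $u$ or $v$. A set of observables is **ancestral** if it contains the observable ancestors of its members. The **districts** of a set $A$ are its connected components under the $\leftrightarrow$ edges inside $A$.

A **collider path** is a path on which both edges at each inner vertex point into that vertex. A walk with this property between distinct vertices can be shortened to a collider path. An **inducing path** between $u$ and $v$ is a collider path inside $\mathrm{an}(u,v)$. If there is one, $u$ and $v$ are **inseparable**.

The **maximal ancestral graph** $\mathbf{MAG}(M)$ has one edge for each inseparable pair of $M$. This edge is $u\to v$ if $u$ is an ancestor of $v$, and $u\leftrightarrow v$ if neither is an ancestor of the other. A feature of a MAG is **invariant** if all equivalent MAGs share it. We write $\mathrm{pa}(v)$ for the parents of $v$ in a MAG. An edge $X\to Y$ of a MAG is **screened** [12] if $\mathrm{pa}(Y)=\mathrm{pa}(X)\cup\{X\}$ and $X$ and $Y$ have the same spouses.

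We use the following known facts.

**(F1)** If $v$ is not an ancestor of $u$, every inducing path between them points into $v$. (Otherwise the next vertex would be a child of $v$ in $\mathrm{an}(u,v)$.) So if neither is an ancestor of the other, they are inseparable exactly when they lie in one district of $\mathrm{an}(u,v)$.

**(F2)** Members $u,v$ of an ancestral set $A$ are d-connected given $A\setminus\{u,v\}$ if and only if a collider path joins them inside $A$ [9].

**(F3)** $\mathbf{MAG}(M)$ is equivalent to $M$, has the same ancestor relation on the observables, and is its own MAG [10]. Equivalent MAGs have the same adjacencies and the same unshielded colliders [14, Proposition 1].

**(F4)** Every MAG is equivalent to one that contains all its directed edges and has only invariant $\leftrightarrow$ edges [14, Proposition 2]. Two equivalent MAGs with only invariant $\leftrightarrow$ edges are connected, through equivalent MAGs, by reversals of screened edges, each edge being reversed at most once [14, Lemma 2, Theorem 2 and its proof].

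## 3 Connecting equivalent models

A **move** adds, removes or reverses one edge of a model so as to produce an equivalent model. An added edge may introduce a new latent. A **route** is a sequence of moves, and its **width** is the largest number of latents in any of its models.

Adding edges never destroys a d-connection. So if a model is a subgraph of an equivalent model, all models between them are equivalent too, and the missing edges can be added one move at a time. We use this freely.

Our first result is the following (proved in the appendix).

**Theorem 1** *Let $M$ and $M'$ be equivalent models on $n$ observables, with at most $k$ and $k'$ latents respectively, where $1\le k\le k'$. They are joined by a route of width at most $kk'$. The route has $O(k'^2n^3)$ moves, and reverses only covered edges between observables.*

One of the two models in Figure 3 of [5] has a single latent, so they are connected without using more latents than the other already has. This does not contradict Desjardins' observation about them, which concerned only replacements and reversals.

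### 3.1 Saturated models

Let $H$ be a MAG, and write $u<v$ if $u$ is a proper ancestor of $v$ in $H$. A model is **over** $H$ if its latents have no parents and its edges between observables are exactly the directed edges of $H$. Such a model is described by the set $I_v$ of latent parents of each observable $v$. It is **saturated** if

$$u<v \text{ and } I_u\cap I_v\ne\emptyset \quad\Longrightarrow\quad I_u\subseteq I_v \text{ and } \mathrm{pa}(u)\subseteq \mathrm{pa}(v).$$

It **represents** $H$ if its MAG is $H$.

An edge $u\leftrightarrow v$ of $H$ is **basic** if it is the only path of $\leftrightarrow$ edges of $H$ between $u$ and $v$ inside $\mathrm{an}(u,v)$. We show that a saturated model represents $H$ exactly when it confounds only adjacent pairs and confounds the ends of every basic edge (Lemma 4). Nested neighborhoods are used in a similar way for bidirected graphs in [6].

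### 3.2 Constructing a route

The obvious way to connect two models representing $H$ is through their union. This can fail, because an inducing path may use latents from both (Section 4.1). We use their **product** instead. It has one latent for each pair of latents, one from each model, and the children of this latent are the common children of the pair. The product of two saturated models representing $H$ again represents $H$.

To change the MAG we follow the reversals of (F4). A screened edge of the MAG need not be covered in the model, since its ends may have different latent parents. We show that the latents can be redistributed, without increasing their number, so that it becomes covered. A product is needed to reach the redistributed model, but the number of latents then returns to $k$. The cost therefore does not accumulate from one reversal to the next.

## 4 Unavoidable latents

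Let $K(k)$ be the least number such that any two equivalent models with at most $k$ latents each are joined by a route of width at most $K(k)$. Theorem 1 gives $K(k)\le k^2$. This has the right order (proved in the appendix).

**Theorem 2** *There is a constant $\varepsilon>0$ such that $K(k)\ge\varepsilon k^2$ for all $k\ge1$. This remains true if routes may also use any step between equivalent models in which the set of confounded pairs only grows or only shrinks.*

The additional steps include adding or removing any number of edges at once, and exchanging a directed edge with a correlated error. They also include the operators $\mathbf{RE}$, $\mathbf{EL}$ and $\mathbf{CL}$ of [5], the operator $\mathbf{CV}$ applied to two latents, and the inverses of all four.

### 4.1 Example

To **add instruments** to a mixed graph is to add, for each vertex $v$, a new observable $\hat v$ with an edge into $v$ and into every descendant of $v$. Let $H$ be obtained by adding instruments to

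$$Y\leftarrow X\to Z,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y,\qquad W\leftrightarrow Z.$$

Let $M$ be the model over $H$ whose two latents have children $\{W,X,Y\}$ and $\{W,Z\}$. In $M'$ they have children $\{W,X,Z\}$ and $\{W,Y\}$. Both represent $H$. Their union does not, since it contains the inducing path $Y\leftrightarrow X\leftrightarrow Z$.

A route of width three passes through the latents $\{W,X\}$, $\{W,Y\}$, $\{W,Z\}$, and no route is narrower. To see this, say that $Y$ holds $X$ if they lie in one district of $\mathrm{an}_H(Y)$, and likewise for $Z$. By Lemma 7 below, $Y$ and $Z$ cannot hold $X$ in the same model or in successive models. So in some model on the route neither holds it. After saturation (Lemmas 3 and 8), that model confounds no two of $X,Y,Z$, and it needs a separate latent for each of the three basic edges at $W$.

The proof of Theorem 2 uses many such conflicts. Each node of an expander graph plays the part of $X$, and each edge of the expander saves a latent by holding one of its two ends. In the two given models the edges hold opposite ends. On any route between them there is a moment when a constant fraction of the edges hold neither.

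## 5 Conclusion

Single edge moves connect every semi-Markov equivalence class, at a cost that depends only on the latents of the two end models:

$$\varepsilon k^2\le K(k)\le k^2.$$

A procedure that explores a class by such moves, starting from a model with $k$ latents, reaches all alternatives with at most $k$ latents if it has room for $k^2$. It can miss some if it has room for only $o(k^2)$. The moves preserve conditional independencies, and need not preserve the set of distributions.

We have $K(1)=1$ and $3\le K(2)\le4$. We have not tried to optimize $\varepsilon$, and do not know whether $K(k)/k^2$ tends to $1$.

## 6 Appendix: Proofs

**Theorem 1** *Let $M$ and $M'$ be equivalent models on $n$ observables, with at most $k$ and $k'$ latents respectively, where $1\le k\le k'$. They are joined by a route of width at most $kk'$. The route has $O(k'^2n^3)$ moves, and reverses only covered edges between observables.*

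The proof rests on four lemmas.

**Lemma 3** *Let $H$ be a MAG equivalent to $M$ that contains every directed edge of $\mathbf{MAG}(M)$. Moves that add or remove edges, and use no new latent, turn $M$ into a saturated model $\overline M$ representing $H$. Every ancestral set of $H$ has the same districts in $M$ and in $\overline M$.*

**Proof:** First we make the latents parentless, as in [7]. Add an edge from each variable to each observable it reaches, and then remove all edges into latents. Neither step changes the projection. Call the result $M_1$.

The edges between observables of $M_1$ are directed edges of $H$. Add the remaining directed edges of $H$ to obtain $M_2$. This does not change the confounded pairs. To show that $M_2$ represents $H$, it suffices to show that the ends $u,v$ of any inducing path $U$ of $M_2$ are adjacent in $H$.

The set $A=\mathrm{an}_H(u,v)$ is also ancestral in $M_1$. If $x\to y$ is a directed edge of $U$, then $x$ is an end of $U$. In $M_1$, the vertices $x$ and $y$ are inseparable and $y$ is not an ancestor of $x$. So $M_1$ has an inducing path from $x$ into $y$, and it lies inside $A$. Substituting these paths in $U$ gives a collider walk of $M_1$ inside $A$. By (F2), $u$ and $v$ are d-connected given $A\setminus\{u,v\}$ in $M_1$, hence in $H$. By (F2) again they are inseparable in $H$, hence adjacent.

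Finally, as long as there are $u<v$ with $I_u\cap I_v\neq\emptyset$ and a latent $L\in I_u\setminus I_v$, add $L\to v$. Each new edge $v\leftrightarrow w$ of the projection can be replaced by the old path $v\leftrightarrow u\leftrightarrow w$, and every ancestral set containing $v$ contains $u$. So the inseparable pairs and the districts of ancestral sets do not change.

When this process stops, let $u<v$ be confounded. Then $I_u\subseteq I_v$. For $w\in\mathrm{pa}(u)$ the path $w\to u\leftrightarrow v$ is inducing, so $w\in\mathrm{pa}(v)$. Thus the model is saturated. $\square$

**Lemma 4** *A saturated model $N$ over a MAG $H$ represents $H$ if and only if*

*(a) every confounded pair is adjacent in $H$, and*

*(b) the ends of every basic edge are confounded.*

**Proof:** Condition (a) is clearly necessary, so assume it. We claim that any inseparable pair of $N$ has an inducing path in $N$ all of whose edges are edges of $H$.

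Take a shortest inducing path, and among these one with the fewest $\leftrightarrow$ edges. Suppose it contains $x\leftrightarrow y$ with $x<y$. If $x$ is an end of the path, replace this edge by $x\to y$, which exists by (a). Otherwise the other edge at $x$ is $w\to x$ or $w\leftrightarrow x$. By saturation $N$ has $w\to y$ or $w\leftrightarrow y$ respectively, and $x$ can be skipped. Both cases contradict the choice of path. So each $\leftrightarrow$ edge of the path joins incomparable vertices, and is in $H$ by (a). This proves the claim.

It follows that inseparable pairs of $N$ are adjacent in $H$. If $N$ represents $H$ and $u\leftrightarrow v$ is basic, the path of the claim consists of $\leftrightarrow$ edges by (F1), so it is the edge itself. Thus (b) is necessary.

Now assume (b). We show by induction on $|\mathrm{an}(u,v)|$ that for each edge $u\leftrightarrow v$ of $H$, its ends lie in one district of $\mathrm{an}(u,v)$ in $N$. For a basic edge this is (b). Otherwise $H$ has another path of $\leftrightarrow$ edges between $u$ and $v$ inside $\mathrm{an}(u,v)$. Both $u$ and $v$ are maximal in this set, so each edge $x\leftrightarrow y$ of that path has $\mathrm{an}(x,y)\subsetneq\mathrm{an}(u,v)$, and the induction hypothesis applies to it. Hence all adjacent pairs of $H$ are inseparable in $N$. $\square$

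**Lemma 5** *Two saturated models $N,N'$ representing $H$, with at most $k\ge1$ and $k'\ge 1$ latents, are joined by $O(kk'n)$ additions and removals forming a route of width at most $kk'$.*

**Proof:** Let $\mathbf L,\mathbf L'$ be their sets of latents, padded with edgeless latents to sizes $k,k'$. Let $I_v,I'_v$ be their sets of latent parents. Consider the three models over $H$ with latents $\mathbf L\times\mathbf L'$ in which the latent parents of $v$ are

$$I_v\times\mathbf L',\qquad I_v\times I'_v,\qquad \mathbf L\times I'_v.$$

The first contains a copy of $N$ and has the same projection. The third is related to $N'$ in the same way. The second is a subgraph of both. A pair is confounded in it exactly when it is confounded in both $N$ and $N'$. So it is saturated, and it represents $H$ by Lemma 4. We pass from $N$ to $N'$ through these three models. $\square$

**Lemma 6** *Let $N$ be a saturated model representing $H$, and let $X\to Y$ be screened in $H$. There is a saturated model representing $H$, with no more latents than $N$, in which $X$ and $Y$ have the same latent parents.*

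**Proof:** Let $\Sigma$ be the common set of spouses of $X$ and $Y$ in $H$. Let $D$ be the set of proper descendants of $X$, and let $R=\{X\}\cup\mathrm{pa}(X)\cup\Sigma$. Then $Y\in D$ and $R\cap D=\emptyset$. We begin with three observations.

(1) *If $W\notin D$ and $I_W$ meets $I_X\cup I_Y$, then $W\in R$.* Indeed $W$ is $X$, or is adjacent to $X$ or $Y$ without being a child of either.

(2) *If $Z\in D$ and $I_Z$ meets one of $I_X,I_Y$, then $I_Z$ contains that set, $\mathrm{pa}(X)\subseteq\mathrm{pa}(Z)$, and $Z$ is adjacent to all of $R$.* If $I_Z$ meets $I_X$, then $Z$ is a child of $X$. If it meets $I_Y$, then $Z$ is $Y$ or a child of $Y$, because $Z\notin R$. Saturation now gives everything except adjacency to $W\in\Sigma$. By (F1), $N$ has paths of $\leftrightarrow$ edges from $W$ to $X$ inside $\mathrm{an}(W,X)$ and from $W$ to $Y$ inside $\mathrm{an}(W,Y)$. One of them ends at $Z$ or extends to an inducing path from $W$ to $Z$.

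(3) *If $V$ is minimal in $\Sigma$ under $<$, then $I_V$ meets both $I_X$ and $I_Y$.* A path of $\leftrightarrow$ edges of $H$ from $X$ inside $\mathrm{an}(X,V)$ first goes to a member of $\Sigma$. This member is not an ancestor of $X$, so it is an ancestor of $V$, and hence is $V$. Thus $X\leftrightarrow V$ is basic, and likewise $Y\leftrightarrow V$.

In each of the following two cases we define a new model over $H$, and check saturation and conditions (a) and (b) of Lemma 4.

*Case 1: $\Sigma=\emptyset$, or $I_X$ meets $I_Y$.* Replace $I_X$ by $I_Y$. Either there is no basic edge at $X$ or $I_X\subseteq I_Y$, so (b) still holds. Condition (a) follows from (1) and (2). Saturation for pairs $X<Z$ follows from (2). If $W<X$ and $I_W$ meets $I_Y$, then $I_W\subseteq I_Y$ and $\mathrm{pa}(W)\subseteq\mathrm{pa}(Y)\setminus\{X\}=\mathrm{pa}(X)$. So saturation holds for these pairs too.

*Case 2: $\Sigma\ne\emptyset$ and $I_X\cap I_Y=\emptyset$.* Call $I_X$ and $I_Y$ the two blocks. They are nonempty by (3). For $Z\in D$, the set $I_Z$ contains or misses each block, by (2). Whenever it contains exactly one block, replace that block by the other. Now $X$ and $Y$ both have latent parents $I_X$.

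Intersections and inclusions between sets of latent parents are unchanged for pairs inside $D$ and for pairs outside $D$. The only pairs left to check consist of some $Z\in D$ for which $I_Z$ contains exactly one block, and some $W\notin D$ for which $I_W$ meets a block. They are adjacent by (1) and (2), so (a) holds.

Suppose $W\in\{X\}\cup\mathrm{pa}(X)$. Then $W<Z$, and only saturation is at issue. The set $I_W$ lies within one block, which the new set of latent parents of $Z$ contains or misses. Also $\mathrm{pa}(W)\subseteq\mathrm{pa}(X)\subseteq\mathrm{pa}(Z)$. So saturation holds.

Suppose $W\in\Sigma$. No member of $\Sigma$ is an ancestor of $Z$. Otherwise some minimal member $V$ would be, and (3) and saturation would give $I_V\subseteq I_Z$, so that $I_Z$ would meet both blocks. By (2), therefore, every member of $\Sigma$ is a spouse of $Z$ in $H$, and only (b) is at issue. If some $V\in\Sigma$ has $V<W$, the path $Z\leftrightarrow V\leftrightarrow X\leftrightarrow W$ shows that $Z\leftrightarrow W$ is not basic. If not, $I_W$ meets both blocks by (3), and $Z$ and $W$ are still confounded. $\square$

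**Proof of Theorem 1:** By (F4) and Lemma 3, we may replace $M$ and $M'$ by saturated models representing MAGs $H$ and $H'$ that have only invariant $\leftrightarrow$ edges. This takes $O((n+k')^2)$ moves and no new latent. Let $H=H_0,\dots,H_r=H'$, with $r\le\binom n2$, be the sequence of reversals given by (F4).

Suppose we have reached a saturated model representing $H_i$ with at most $k$ latents, and that $X\to Y$ is the next edge to reverse. By Lemmas 6 and 5, a route of width at most $k^2\le kk'$ leads to another such model in which $X\to Y$ is covered. Reversing a covered edge preserves equivalence [3]. The result is a model over $H_{i+1}$ equivalent to $H_{i+1}$, so it represents $H_{i+1}$. Saturate it by Lemma 3. This round takes $O(k^2n)$ moves and ends with at most $k$ latents.

After $r$ rounds, one more application of Lemma 5 leads to $M'$. $\square$

**Theorem 2** *There is a constant $\varepsilon>0$ such that $K(k)\ge\varepsilon k^2$ for all $k\ge1$. This remains true if routes may also use any step between equivalent models in which the set of confounded pairs only grows or only shrinks.*

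We first prove two general lemmas. The first limits what one step can do.

**Lemma 7** *Let $N,N'$ differ by a move, or by one of the additional steps of Theorem 2. For every set $A$ of observables, the partition of $A$ into districts in one of the two models refines the partition in the other.*

**Proof:** This is clear if the sets of confounded pairs are nested. Confounding depends only on the edges out of latents, and increases with them. So the only remaining case is the reversal of an edge between latents, say $a\to b$ in $N$ and $b\to a$ in $N'$.

Let $N_0$ be the model without this edge. In $N_0$, let $D_a$ be the set of members of $A$ reached by $a$. Let $T_a$ be the set of members of $A$ reached by $a$ or by a latent that reaches $a$. Define $D_b$ and $T_b$ likewise. Inside $A$, the confounded pairs of $N$ are those of $N_0$ and the pairs from $T_a\times D_b$. For $N'$ they are those of $N_0$ and the pairs from $T_b\times D_a$.

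If $D_a$ or $D_b$ is empty, one of $N,N'$ has the districts of $N_0$, and we are done. Otherwise each of $T_a,T_b$ lies within a single district of $N_0$. Then both $N$ and $N'$ merge exactly these districts. $\square$

The second lemma lets us apply Lemma 3 to a whole class with a single $H$.

**Lemma 8** *Let $G$ be obtained by adding instruments to a mixed graph in which every vertex has a spouse that is not its descendant. Then $H=\mathbf{MAG}(G)$ contains every directed edge of every equivalent MAG.*

**Proof:** No edge points into $\hat v$, so by (F1) its neighbors in $H$ are the descendants of $v$. In particular $H$ has no arrowhead at an instrument. If an edge between $u\neq\hat v$ and $v$ points into $v$ in $H$, then $u$ is not a descendant of $v$. So this edge and $\hat v\to v$ form an unshielded collider. By hypothesis every original vertex $v$ has such an edge. Thus all arrowheads of $H$ are invariant by (F3), which proves the lemma. $\square$

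We now construct the two models.

*The expander.* There is $h>0$ such that, for all large $m$, some simple 4-regular graph on $m$ nodes has at least $2h|S|$ edges leaving each set $S$ of at most $m/2$ nodes [2]. Orient such a graph along an Euler tour, and call its oriented edges **arcs**. Each set $S$ of at most $m/2$ nodes is then entered by at least $h|S|$ arcs.

Two arcs are **consecutive** if the head of one is the tail of the other. They are **close** if an end of one is within undirected distance 2 of an end of the other. Color the arcs greedily with a constant number $\chi$ of colors, so that distinct close arcs have distinct colors. We write $x\in e$ if $x$ is an end of $e$.

*The grids.* For each color take a separate $t\times t$ grid of **cells**, where $t=\lceil\sqrt{2m}\,\rceil$. Its rows and columns are **lines**. Give each arc $e$ its own cell $p_e$ in the grid of its color. If $e$ has tail $x$ and head $y$, divide the lines of that grid into two sets:

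- $\Lambda(x,e)$ consists of the row through $p_e$ and the columns not through $p_e$;
- $\Lambda(y,e)$ consists of the column through $p_e$ and the rows not through $p_e$.

For $u\in e$, let $P(u,e)$ be the set of cells with both lines in $\Lambda(u,e)$. Thus $P(x,e)$ is the rest of the row of $p_e$, and $P(y,e)$ is the rest of its column. The other cells of the grid, including $p_e$, have one line in each set, and are said to **cross** $e$. The coloring gives:

$(\ast)$ If $e$ and $f$ are equal or close, $x\in e$ and $z\in f$, then no cell of $P(x,e)$ crosses $f$, and a line of $\Lambda(z,f)$ meets $P(x,e)$ only if $(z,f)=(x,e)$.

*The mixed graph $G$.* Its vertices are the cells $p$, a **shadow** $p^*$ for each cell, and the following **special** vertices: $c_x$ for each node $x$, $q_e$ for each arc $e$, and $d_{x,e}$ whenever $x\in e$. Put

$$C_x=\{c_x\}\cup\bigcup_{e\ni x}P(x,e).$$

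The directed edges are the transitive closure of the following:

- $p^*\to p$ for each cell $p$;
- $v\to q_e$ for $x\in e$ and $v\in C_x$;
- $d_{x,f}\to q_e$ for distinct arcs $e,f$ with a common end $x$.

The $\leftrightarrow$ edges are listed next. In (B2)–(B4), $f$ is any arc, $x$ is either of its ends, and $x'$ is the other.

**(B1)** Two cells on a common line are spouses, and so are their shadows.

**(B2)** $c_x$ is a spouse of each cell on a line of $\Lambda(x,f)$.

**(B3)** $d_{x,f}$ is a spouse of each cell on a line of $\Lambda(x',f)$, and of the shadow of each cell on a line of $\Lambda(x,f)$.

**(B4)** If $x\in e$ and $e\ne f$, then $q_e$ is a spouse of the shadow of each cell on a line of $\Lambda(x',f)$.

**(B5)** $q_e$ is a spouse of each cell that crosses $e$.

**(B6)** Any two special vertices are spouses, with these exceptions:

- two vertices of type $c$ or $d$ whose nodes are within distance 2;
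- $q_e$ and $c_z$, where $z$ is an end of $e$ or a neighbor of one;
- $q_e$ and a parent $d_{x,f}$ of $q_e$;
- $q_e$ and $q_f$, where $e$ and $f$ are consecutive.

Finally, add instruments. The directed edges remain transitively closed, and the vertices $q_e$ have no children. Lemma 8 applies to $H=\mathbf{MAG}(G)$.

Let $G^+$ be $G$ with the **extra** edges $q_e\leftrightarrow p$ for every arc $e$ and every $p\in P(x,e)$, where $x$ is the tail of $e$. Define $G^-$ in the same way with heads in place of tails.

**Lemma 9** *$G^+$ and $G^-$ are the projections of models $M^+$ and $M^-$ with $O(\sqrt m)$ latents.*

**Proof:** As in [8, 11], it suffices to cover the $\leftrightarrow$ edges by $O(\sqrt m)$ cliques and to use one latent for each clique.

Each special vertex is involved in at most a constant number $\Delta$ of the exceptions in (B6). So the special vertices can be partitioned into $\Delta+1$ cliques. The edges among them are covered by $O(\log m)$ cliques, by Alon's argument [1]: select each special vertex with probability $1/2$, and discard those with another selected vertex that is not their spouse. What remains is a clique, and it contains a given edge with probability at least $2^{-2\Delta-2}$.

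In $G^+$ and in $G^-$, the cells that are spouses of a given special vertex form a union of lines. For $q_e$, these are the lines of $\Lambda(x,e)$, where $x$ is the tail or the head respectively. The same is true of shadows. For each line of cells or of shadows, and each of the $\Delta+1$ cliques, take the line together with those members of the clique that are spouses of the whole line. These $4\chi t(\Delta+1)$ cliques cover all remaining edges. $\square$

**Lemma 10** *$\mathbf{MAG}(G^+)=\mathbf{MAG}(G^-)=H$.*

**Proof:** We first prove a claim about $G$. *Let $x\in e$, and let $v\notin C_x\cup\{q_e\}$ be a spouse of a member of $C_x$. Then a path of $\leftrightarrow$ edges joins $q_e$ to $v$ inside $\mathrm{an}(q_e,v)$.*

No shadow or instrument has a spouse in $C_x$. If $v$ is a cell, it lies on a line of some $\Lambda(x,f)$ but not in $P(x,f)$, so it crosses $f$. If $f=e$, use (B5). Otherwise use the path

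$$q_e\leftrightarrow v^*\leftrightarrow d_{x,f}\leftrightarrow v$$

given by (B4) and (B3), noting that $v^*\to v$ and $d_{x,f}\to q_e$.

If $v$ is special, it is a spouse of $q_e$ unless the pair is an exception in (B6). No such exceptional $v$ is a spouse of $c_x$, again by (B6). Nor is it a spouse of a cell of $C_x$. For $v=c_z$ with $z\ne x$, and for $v=q_g$ with $g$ and $e$ consecutive, this is immediate from $(\ast)$. For a parent $v=d_{u,g}$ of $q_e$, $(\ast)$ would require $x$ to be the other end of $g$, which forces $g=e$ and is impossible. This proves the claim.

Since $G^+$ contains $G$ and has the same directed edges, it suffices to show that an inseparable pair $u,w$ of $G^+$ is inseparable in $G$. Suppose not, and take an inducing path with the fewest extra edges. It has an extra edge between some $q_e$ and $C_x$, where $x$ is the tail of $e$. As $q_e$ has no children, it is an end of the path, say $u=q_e$.

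Let $a$ be the last vertex of the path in $C_x$. We have $a\ne w$, since $a\to q_e$ is in $G$. Let $v$ be the next vertex. The edge between $a$ and $v$ points into $a$, and there are three cases.

- If it is $v\to a$, then $v=w$, and $w\to q_e$ is in $G$ by transitivity.
- If it is an extra edge, then $v=w=q_g$ and $a\in C_z$, where $z$ is the tail of $g$. The tails of consecutive arcs are neighbors, and neighbors have disjoint sets $C$ by $(\ast)$. So $e$ and $g$ are not consecutive, and $q_e\leftrightarrow q_g$ is in $G$.
- If it is a $\leftrightarrow$ edge of $G$, replace the part from $q_e$ to $v$ by the path of the claim. This yields an inducing path with fewer extra edges.

Each case is a contradiction. The proof for $G^-$ is the same with heads in place of tails. $\square$

**Lemma 11** *In $H$:*

*(a) $q_e$ and $q_f$ are not adjacent if $e$ and $f$ are consecutive;*

*(b) two cells are adjacent only if they lie on a common line;*

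*(c) $q_e\leftrightarrow p_e$ is a basic edge.*

**Proof:** (a) Let $e$ run from $x$ to $y$ and $f$ from $y$ to $z$, and put $A=\mathrm{an}(q_e,q_f)$. By (F1) we must show that $q_e$ and $q_f$ lie in different districts of $A$ in $G$. Apart from instruments, which have no spouses, $A$ consists of $q_e$, $q_f$, and the parts

$$C_u\quad\text{and}\quad D(u,g)=A\cap\big(\{d_{u,g}\}\cup\{p^*:p\in P(u,g)\}\big),\qquad u\in\{x,y,z\},\ g\ni u.$$

Note that $d_{x,e}$ and $d_{z,f}$ are not in $A$.

By $(\ast)$ and (B6), the only $\leftrightarrow$ edges between different parts join $d_{u,g}$ to $C_{u'}$, where $u'$ is the other end of $g$. For the same reasons, the spouses of $q_e$ in $A$ lie in $D(y,e)$ and the parts $D(z,g)$. Those of $q_f$ lie in $D(y,f)$ and the parts $D(x,g)$. Hence no $\leftrightarrow$ edge inside $A$ leaves the set

$$\{q_e\}\cup C_x\cup D(y,e)\cup\bigcup_{g\ni z}D(z,g),$$

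and this set does not contain $q_f$.

(b) The proper ancestors of cells are shadows and instruments, and none of these is a spouse of a cell in $G$. So by (F1) two cells are inseparable only if they are spouses in $G$.

(c) The edge is in $H$ by (B5), since $p_e$ is not an ancestor of $q_e$ by $(\ast)$. Any other path of $\leftrightarrow$ edges of $H$ from $q_e$ to $p_e$ inside $\mathrm{an}(q_e,p_e)$ first goes to a proper ancestor of $p_e$, which must be $p_e^*$. By (F1), $q_e$ would then have a spouse in $G$ lying in $\mathrm{an}(q_e,p_e^*)$. But by $(\ast)$ and (B6), $q_e$ has no spouse among its ancestors. By (B4) and the coloring, it has none among the shadows of the grid of $e$. $\square$

**Proof of Theorem 2:** By Lemmas 9 and 10, $M^+$ and $M^-$ are equivalent and have $O(\sqrt m)$ latents. We show that every route between them has width $\Omega(m)$. Ancestors are taken in $H$ throughout.

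Let $N$ be any model equivalent to $H$. By Lemmas 8 and 3 there is a saturated model $\overline N$ representing $H$, with no more latents than $N$, and with the same districts in every ancestral set. For $x\in e$, say that $e$ **holds** $x$ in $N$ if $q_e$ and $c_x$ lie in one district of $\mathrm{an}(q_e)$. Every cell of $C_x$ is a spouse of $c_x$ in $H$, so by (F1), applied to $\overline N$, it lies in the district of $c_x$. In particular, every arc holds its tail in $M^+$ and its head in $M^-$.

*(i) If $s$ arcs hold neither end in $N$, then $N$ has at least $s/\chi$ latents.* For each such arc $e$, Lemmas 11(c) and 4 give a latent of $\overline N$ that is a parent of $q_e$ and $p_e$. Suppose two such arcs $e\ne g$ of the same color were given the same latent. Then $p_e$ and $p_g$ would be adjacent in $H$. By Lemma 11(b), $p_g\in P(x,e)$ for some $x\in e$. Since $q_e$ and $p_g$ would be confounded in $\overline N$, the arc $e$ would hold $x$. So each latent is given to at most $\chi$ arcs.

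*(ii) Let $N,N'$ be equal or one step apart, and let $e$ enter $y$ and $f$ leave $y$. If $f$ holds $y$ in $N$, then $e$ does not hold $y$ in $N'$.* Otherwise, by Lemma 7, the vertices $q_e$, $c_y$, $q_f$ lie in one district of $\mathrm{an}(q_e,q_f)$ in one of the two models. Then $q_e$ and $q_f$ are inseparable in $\overline N$ or $\overline{N'}$, contrary to Lemma 11(a).

Now let $M^+=N_0,\dots,N_r=M^-$ be a route. Let $S_i$ be the set of nodes held in $N_i$ by an arc leaving them. Then $S_0$ contains every node, and $S_r$ is empty by (ii). Let $i$ be the last index with $|S_i|\ge\lfloor m/2\rfloor$, and choose $S$ with

$$S_{i+1}\subseteq S\subseteq S_i\cup S_{i+1},\qquad |S|=\lfloor m/2\rfloor.$$

Consider an arc entering $S$. In $N_{i+1}$ it does not hold its tail, which lies outside $S_{i+1}$. By (ii) it does not hold its head, which lies in $S_i\cup S_{i+1}$. There are at least $h\lfloor m/2\rfloor$ such arcs. By (i), $N_{i+1}$ has at least $h\lfloor m/2\rfloor/\chi$ latents.

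For large $k$ take $m=\lfloor\delta k^2\rfloor$, where the constant $\delta>0$ is small enough that $M^+$ and $M^-$ have at most $k$ latents. This gives $K(k)=\Omega(k^2)$. The finitely many remaining values of $k$ are covered by decreasing $\varepsilon$, since $K(k)\ge k$. $\square$
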